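# A short proof of the Jerrum–Sinclair theorem on the Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jerrum and Sinclair proved that the partition function of a ferromagnetic Ising system has a fully polynomial randomised approximation scheme, for every interaction graph, temperature and uniform external field. This paper gives a short new proof of their theorem, in the same model of computation (real arithmetic at unit cost).

The algorithm runs the standard single-edge chain on random-cluster configurations, starting from the empty graph. Its convergence is deduced from the monotonicity of the chain by one averaging argument and one induction on the number of edges. The proof uses no canonical paths, conductance or eigenvalues, and the algorithm does not vary the external field.

**Keywords:** Ising model, ferromagnetism, partition function, approximation algorithms, random-cluster model, monotone Markov chains.

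**AMS subject classifications:** 60J10, 68Q25, 68W20, 82B20.

## 1 Summary

An Ising system consists of sites $[n]=\{0,\dots,n-1\}$, an interaction energy $V_{ij}$ for each pair of sites, an external field $B$ and an inverse temperature $\beta>0$. Let $E$ be the set of pairs with $V_{ij}\ne0$, and let $m=|E|$. The *partition function* is

$$Z=\sum_{\sigma\in\{-1,+1\}^n}\exp\Big(\beta\sum_{\{i,j\}\in E}V_{ij}\sigma_i\sigma_j+\beta B\sum_{k\in[n]}\sigma_k\Big).$$

The system is *ferromagnetic* if all $V_{ij}\ge0$. The main theorem of Jerrum and Sinclair [9, Theorem 5] gives, for all such systems, a randomised algorithm that approximates $Z$ within ratio $1+\epsilon$ in time polynomial in $n$ and $\epsilon^{-1}$. Our purpose is to prove this theorem more simply. We do not treat the further results of [9] on the mean energy, the mean magnetic moment and hardness.

The original proof studies a Markov chain on subgraphs of $([n],E)$. Every two subgraphs are joined by a canonical path, obtained by decomposing their symmetric difference into trails and circuits. An injective encoding bounds the load on each transition, and this bounds the conductance and hence the second eigenvalue. The estimate deteriorates as the field tends to zero, so $Z$ is reached through a sequence of auxiliary fields. Collevecchio, Garoni, Hyndman and Tokarev [3] adapted the paths to the worm process. Guo and Jerrum [8] lifted them to the random-cluster model.

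The closest work to ours is that of Feng, Guo and Zhang [4], who analyse the chain used here, with equal edge weights. They too exploit monotonicity, reduce convergence to an inequality for increasing functions, and avoid congestion estimates. Their inequality compares a covariance with a Dirichlet form. To prove it they pass to even subgraphs, split the covariance into two parts, and treat one part by flipping edges along the cycles of a symmetric difference. Their mixing bound is considerably sharper than ours.

All of these proofs take two configurations and transform one into the other. The present proof has no such step. Let $P$ be the transition operator of the chain and $\pi$ its stationary distribution. We show that every increasing function $h$ satisfies

$$\pi(h)-h(\varnothing)\;\le\;m^2n^2\max(Ph-h),$$

from which rapid convergence follows in a few lines. The idea is to average $Ph-h$ over the random-cluster distribution of a *subgraph*. Updates of edges inside the subgraph contribute zero, and updates of edges outside it contribute non-negative amounts. So no single missing edge can have much effect on $h$. An induction, deleting one edge at a time, adds up these effects.

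Several ingredients are borrowed. The expansion in even subgraphs is van der Waerden's [15], and its link with the random-cluster model [5] is taken in the form given by Grimmett and Janson [7]. The extra site that absorbs the field is due to Griffiths [6], and the product estimator is standard [10]. Starting a monotone chain at an extreme state is familiar from [13]. Averaging $Ph-h$ over a second distribution is the basic step of Stein's method; in [2, 14] known bounds on the increments of $h$ are used to compare two distributions, whereas here the average is used to bound the increments. Our rule for choosing the next edge to delete follows an odd vertex, as do the backbone exploration [1] and the worm process [12]. What we believe to be new is the displayed inequality and its proof.

Section 2 expresses $Z$ in terms of connection probabilities. Section 3 gives the algorithm, assuming a sampling procedure, and Section 4 supplies that procedure. The only result about Markov chains that we quote is the elementary convergence theorem for finite chains.

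## 2 The spins-world and clusters-world

The problem to be solved approximately is the following.

> INSTANCE: A symmetric matrix $(V_{ij})$ of non-negative reals, a real number $B$, and a real number $\beta>0$.
>
> OUTPUT: The partition function $Z$.

We first dispose of the field. Add one new site, give it interaction energy $|B|$ with every old site, and set the field to zero. Reversing all spins shows that $Z$ is an even function of $B$. Summing over the new spin therefore shows that the enlarged system has partition function $2Z$. From now on $B=0$, and $n$, $m$, $E$ and $Z$ refer to the enlarged system. If $m=0$ then $Z=2^n$, so assume $m\ge1$ and $n\ge2$. For $e=\{i,j\}\in E$ put $\lambda_e=\tanh\beta V_{ij}\in(0,1)$.

A *configuration* of the clusters-world is a set $\omega\subseteq E$, regarded as a graph on $[n]$. We write $\omega+e$ and $\omega-e$ for the results of adding and removing an edge, and $\oplus$ for symmetric difference. An edge is identified with the set of its two ends.

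Let $\operatorname{odd}(X)$ be the set of vertices of odd degree in $X\subseteq E$. For $S\subseteq[n]$ define

$$c_S(\omega)=\big|\{X\subseteq\omega:\operatorname{odd}(X)=S\}\big|,\qquad c(\omega)=c_\varnothing(\omega)\ge1 .$$

These numbers have two properties that we need. First, separating the sets $X$ that contain $e$ from those that do not gives

$$c_S(\omega+e)=c_S(\omega)+c_{S\oplus e}(\omega)\qquad(e\notin\omega).\tag{1}$$

Second,

$$c_S(\omega)\le c(\omega),\qquad c_{\{u,v\}}(\omega)=\begin{cases}c(\omega)&\text{if $u$ and $v$ are connected in $\omega$;}\\0&\text{otherwise.}\end{cases}\tag{2}$$

Indeed, if some $X_0\subseteq\omega$ has $\operatorname{odd}(X_0)=S$, then the bijection $X\mapsto X\oplus X_0$ shows that $c_S(\omega)=c(\omega)$. For $S=\{u,v\}$, any path from $u$ to $v$ serves as $X_0$. Conversely, any such $X_0$ connects $u$ to $v$, since each of its components has an even number of odd vertices.

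For $A\subseteq E$ and $\omega\subseteq A$, let $b_A(\omega)=\prod_{e\in\omega}\lambda_e\prod_{e\in A\setminus\omega}(1-\lambda_e)$. This is the probability of obtaining $\omega$ when each $e\in A$ is kept independently with probability $\lambda_e$. For a real function $f$ on configurations, define

$$W_A^S(f)=\sum_{\omega\subseteq A}b_A(\omega)\,c_S(\omega)\,f(\omega),\qquad Z_A^S=W_A^S(1)=\sum_{\substack{X\subseteq A\\ \operatorname{odd}(X)=S}}\ \prod_{e\in X}\lambda_e .$$

The last equality holds because all edges of a given $X\subseteq A$ are kept with probability $\prod_{e\in X}\lambda_e$. Splitting the last sum as in (1), we get

$$Z_{A+e}^S=Z_A^S+\lambda_eZ_A^{S\oplus e}\qquad(e\notin A).\tag{3}$$

Write $Z_A=Z_A^\varnothing$, and let $\pi_A$ be the distribution on subsets of $A$ given by

$$\pi_A(\omega)=b_A(\omega)\,c(\omega)/Z_A .$$

This is the random-cluster distribution on $([n],A)$ with cluster weight 2, although we use only the formula. The expectation of $f$ is denoted by $\pi_A(f)=W_A^\varnothing(f)/Z_A$.

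List the edges as $e_1,\dots,e_m$, and put $A_i=\{e_1,\dots,e_{i-1}\}$. Let $q_i$ be the probability under $\pi_{A_i}$ that the ends of $e_i$ are connected, and let $C=2^n\prod_{\{i,j\}\in E}\cosh\beta V_{ij}$. The two worlds are related by the following classical identity.

**Theorem 1** $\;Z=C\prod_{i=1}^m(1+\lambda_{e_i}q_i)$.

**Proof** For $e=\{i,j\}$ we have $\exp(\beta V_{ij}\sigma_i\sigma_j)=(1+\lambda_e\sigma_i\sigma_j)\cosh\beta V_{ij}$. Multiply over $e\in E$ and expand. The term indexed by $X\subseteq E$ contains the monomial $\prod_{k\in\operatorname{odd}(X)}\sigma_k$, whose sum over $\sigma$ is $2^n$ if $\operatorname{odd}(X)=\varnothing$ and zero otherwise. Hence $Z=CZ_E$. By (3) and (2), $Z_{A_i+e_i}=Z_{A_i}(1+\lambda_{e_i}q_i)$, and $Z_\varnothing=1$. $\square$

## 3 Estimating the partition function

A *fully polynomial randomised approximation scheme* (fpras) for $Z$ takes an instance and a number $\epsilon\in(0,1]$, and runs in time polynomial in $n$ and $\epsilon^{-1}$. With probability at least $3/4$ its output must lie between $Z/(1+\epsilon)$ and $(1+\epsilon)Z$. As in [9], real arithmetic, standard functions and elementary random choices are exact and have unit cost.

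Call a function $f$ on configurations *increasing* if $f(\omega)\le f(\omega')$ whenever $\omega\subseteq\omega'$. Call an event increasing if its indicator is increasing; the event that two given vertices are connected is an example. Set

$$K=m^2n^2 .$$

The following result is proved in the next section.

**Theorem 2** *There is a procedure which, given $A\subseteq E$ and an integer $t\ge1$, runs in time $\mathrm O(t(m+n))$ and returns a random $\omega_t\subseteq A$ such that, for every increasing event $\mathcal E$,*

$$0\;\le\;\pi_A(\mathcal E)-\Pr(\omega_t\in\mathcal E)\;\le\;K\mathrm e^{-t/K}.$$

The algorithm simply estimates each $q_i$ by an observed frequency.

**Step 1.** Remove the field as in Section 2. Compute $C$, and set $s=\lceil32m/\epsilon^2\rceil$ and $t=\lceil K\ln(4mK/\epsilon)\rceil$.

**Step 2.** For $i=1,\dots,m$, call the procedure $s$ times with inputs $A_i$ and $t$, all calls being independent. Let $\hat q_i$ be the fraction of the $s$ samples in which the ends of $e_i$ are connected.

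**Step 3.** Compute $Y=C\prod_{i=1}^m(1+\lambda_{e_i}\hat q_i)$. Output $Y/2$, the factor $1/2$ accounting for the added site.

**Theorem 3** *This algorithm is an fpras for the partition function of an arbitrary ferromagnetic Ising system with any real external field $B$. Its running time is $\mathrm O\big(\epsilon^{-2}(m+n)^5n^2\log(2n/\epsilon)\big)$.*

**Proof** We must show that $Y$ approximates the partition function $Z$ of the enlarged system. By Theorem 2, $q_i-\epsilon/4m\le\mathbf E\,\hat q_i\le q_i$. The factors of $Y$ are independent and are all at least 1, apart from the constant $C$. So Theorem 1 gives

$$(1-\epsilon/4)Z\;\le\;(1-\epsilon/4m)^mZ\;\le\;\mathbf E\,Y\;\le\;Z .$$

Each factor $1+\lambda_{e_i}\hat q_i$ has variance at most $1/4s$, whence

$$\frac{\operatorname{Var}Y}{(\mathbf E\,Y)^2}\;\le\;\Big(1+\frac1{4s}\Big)^m-1\;\le\;\mathrm e^{\epsilon^2/128}-1\;\le\;\frac{\epsilon^2}{64}.$$

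By Chebyshev's inequality, $|Y-\mathbf E\,Y|\le(\epsilon/4)\,\mathbf E\,Y$ with probability at least $3/4$. In that event

$$(1+\epsilon)^{-1}\le(1-\epsilon/4)^2\le Y/Z\le1+\epsilon/4 .$$

The $ms$ calls take time $\mathrm O(mst(m+n))$, which is within the stated bound. Adding the extra site changes $n$ and $m+n$ only by constant factors. $\square$

## 4 An analysis of the clusters-world process

It is enough to prove Theorem 2 for $A=E$. The case $A=\varnothing$ is trivial, and for other $A$ we apply the result to the graph $([n],A)$ and note that $K\mathrm e^{-t/K}$ increases with $K$. Write $\pi=\pi_E$.

The process starts at $\omega_0=\varnothing$. From state $\omega$, it chooses $e\in E$ uniformly at random and moves to $\omega+e$ with probability

$$p_e(\omega)=\begin{cases}2\lambda_e/(1+\lambda_e)&\text{if the ends of $e$ are connected in $\omega-e$;}\\ \lambda_e&\text{otherwise,}\end{cases}$$

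and to $\omega-e$ with the remaining probability. A step needs one connectivity test, which takes time $\mathrm O(m+n)$. The procedure of Theorem 2 returns the state $\omega_t$ reached after $t$ steps.

The transition operator is $P=m^{-1}\sum_{e\in E}P_e$, where

$$P_ef(\omega)=p_e(\omega)f(\omega+e)+(1-p_e(\omega))f(\omega-e).$$

Note that $p_e$ is an increasing function with $\lambda_e\le p_e<1$. We record three standard properties.

(a) *If $e\in A\subseteq E$, then $\pi_A(P_ef)=\pi_A(f)$ for all $f$.* For $\omega\subseteq A-e$, equations (1) and (2) give

$$\frac{\pi_A(\omega+e)}{\pi_A(\omega)}=\frac{\lambda_e\,c(\omega+e)}{(1-\lambda_e)\,c(\omega)}=\frac{p_e(\omega)}{1-p_e(\omega)}.$$

So the update resamples $e$ from its conditional distribution under $\pi_A$. In particular, $\pi$ is stationary for $P$.

(b) *If $f$ is increasing, so is $Pf$.* For $\omega\subseteq\omega'$ we have

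$$P_ef(\omega)\le p_e(\omega)f(\omega'+e)+(1-p_e(\omega))f(\omega'-e)\le P_ef(\omega').$$

(c) *For every $f$, the functions $P^tf$ converge to the constant $\pi(f)$ at some geometric rate.* Since $0<p_e<1$, the chain is irreducible and aperiodic, and every such finite chain has this property [11, Theorem 4.9]. No estimate of the rate is assumed.

The heart of the proof is the next inequality.

**Theorem 4** *Let $h$ be an increasing function, and let $a$ be a number such that $Ph-h\le a$ at every configuration. Then $\pi(h)-h(\varnothing)\le Ka$.*

We first show how it yields the sampling procedure.

**Proof of Theorem 2** Let $g$ be the indicator of $\mathcal E$, and put

$$a_t=\pi(g)-P^tg(\varnothing)=\pi(\mathcal E)-\Pr(\omega_t\in\mathcal E).$$

By (a) and (b), $P^tg$ has mean $\pi(g)$ and attains its minimum at $\varnothing$. Hence $a_t\ge0$, and $\pi(g)-P^tg\le a_t$ everywhere. Fix $t\ge0$ and define

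$$h=\sum_{j\ge t}\big(P^jg-\pi(g)\big),\qquad r_t=\sum_{j\ge t}a_j=-h(\varnothing).$$

The series converge by (c). The function $h$ is increasing, has $\pi(h)=0$, and satisfies $Ph-h=\pi(g)-P^tg\le a_t$. Theorem 4 therefore gives

$$r_t\le Ka_t=K(r_t-r_{t+1}).$$

Thus $r_{t+1}\le(1-1/K)r_t$ for all $t$, and $r_0\le Ka_0\le K$. It follows that $a_t\le r_t\le K\mathrm e^{-t/K}$. $\square$

It remains to prove Theorem 4. Write $\nabla_eh(\omega)=h(\omega+e)-h(\omega)$, which is non-negative when $h$ is increasing. The first step bounds the average effect of one missing edge.

**Lemma 5** *Let $h$ and $a$ be as in Theorem 4. If $A\subseteq E$ and $e\in E\setminus A$, then $\lambda_e\,\pi_A(\nabla_eh)\le ma$.*

**Proof** Average the inequality $\sum_{d\in E}(P_dh-h)\le ma$ with respect to $\pi_A$. The terms with $d\in A$ vanish, by (a). For $d\notin A$ and $\omega\subseteq A$ we have

$$(P_dh-h)(\omega)=p_d(\omega)\nabla_dh(\omega)\ge\lambda_d\nabla_dh(\omega)\ge0 .$$

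Discard all terms except $d=e$. $\square$

The second step deletes edges one at a time. By (1), deleting $e$ from a sum $W_A^S$ produces sums with superscripts $S$ and $S\oplus e$. If we always delete an edge that meets $S$, whenever $S$ is non-empty, then no superscript has more than two elements.

**Proof of Theorem 4** Subtracting a constant, assume $h(\varnothing)=0$. Note that $a\ge\pi(Ph-h)=0$. Let $\mathcal T$ be the family of subsets of $[n]$ of size 0 or 2, so that $|\mathcal T|=1+\binom n2\le n^2/2$. Define

$$U_A^S=\sum_{T\in\mathcal T}Z_A^{S\oplus T}.$$

We prove by induction on $|A|$ that

$$W_A^S(h)\;\le\;2ma\,|A|\,U_A^S\qquad\text{for all }A\subseteq E\text{ and }S\in\mathcal T.\tag{4}$$

The left side is zero if $A=\varnothing$. It is also zero if $S\neq\varnothing$ and no edge of $A$ meets $S$, since $c_S$ then vanishes on subsets of $A$. In every other case there is an edge $e\in A$ with $S\oplus e\in\mathcal T$: take any edge if $S=\varnothing$, and an edge meeting $S$ otherwise.

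Put $D=A-e$. Splitting the sum $W_A^S(h)$ according to the presence of $e$, and using (1), we obtain

$$\begin{aligned}
W_A^S(h)&=\sum_{\omega\subseteq D}b_D(\omega)\Big[(1-\lambda_e)\,c_S(\omega)h(\omega)+\lambda_e\big(c_S(\omega)+c_{S\oplus e}(\omega)\big)\big(h(\omega)+\nabla_eh(\omega)\big)\Big]\\
&\le W_D^S(h)+\lambda_eW_D^{S\oplus e}(h)+2\lambda_eZ_D\,\pi_D(\nabla_eh)\\
&\le W_D^S(h)+\lambda_eW_D^{S\oplus e}(h)+2ma\,Z_D .
\end{aligned}$$

The second line uses $c_S+c_{S\oplus e}\le2c$, from (2), together with $\nabla_eh\ge0$. The third line is Lemma 5.

Now (3) gives $U_D^S+\lambda_eU_D^{S\oplus e}=U_A^S$. Also $Z_D\le Z_A\le U_A^S$, because $Z_A$ is the term $T=S$ of the sum $U_A^S$. Applying the induction hypothesis to $S$ and to $S\oplus e$, we conclude that

$$W_A^S(h)\;\le\;2ma\,|D|\,U_A^S+2ma\,U_A^S\;=\;2ma\,|A|\,U_A^S,$$

which proves (4).

Finally, take $A=E$ and $S=\varnothing$. By (2), $Z_E^T\le Z_E$ for every $T$, so $U_E^\varnothing\le n^2Z_E/2$. Hence $\pi(h)=W_E^\varnothing(h)/Z_E\le m^2n^2a$. $\square$

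This completes the proof of Theorem 3.

**Remarks** (i) The process also samples from $\pi$ in variation distance. Run it from $\varnothing$ alongside a stationary copy, using the same edges and the same uniform random numbers for the updates. Since $p_e$ is increasing, the first copy is always contained in the second. Applying Theorem 2 to each event $\{e\in\omega\}$ shows that the copies differ at time $t$ with probability at most $mK\mathrm e^{-t/K}$.

(ii) Lemma 5 and the deduction of Theorem 2 use only general features of monotone single-edge chains. The special structure of the Ising model enters the convergence proof through (1) and (2), in the induction.
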